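# A BERRY-ESSÉEN THEOREM FOR THE WHOLE ESTIMATED DENSITY CURVE IN MARKOV SEQUENCES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_i\}$ be a stationary Markov sequence satisfying Rosenblatt's condition $G_2$, with a positive, bounded, continuous density and a continuous transition density. We show that, outside an event of probability $O(n^{-a})$ with $a$ arbitrary, the unordered sample coincides with a union of independent blocks of length $O(\log n)$. This gives a Gaussian approximation of the unnormalized empirical process with uniform error $O((\log n)^4)$. For kernels of bounded variation we deduce a Berry-Esséen bound of order $(nh)^{-1/2}(\log n)^{9/2}$ for the probability that the estimated density stays in an arbitrary band over a compact interval. The power of $nh$ cannot be improved. For compactly supported product kernels, on compact sets where the transition density is positive, we obtain the order $(nh^2)^{-1/2}(\log n)^{11/2}$ for the centred joint and transition density estimators.

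*Key words:* Kernel density estimation, Berry-Esséen theorem, $G_2$-Markov sequence, strong approximation.

*AMS Subject Classification:* Primary 62G07; Secondary 60F05, 60F17, 60J05.

## 1. Introduction

Kernel estimators of the density of a Markov sequence were shown to be asymptotically normal by Roussas (1969) under Doeblin's condition, and by Rosenblatt (1970) under the weaker condition $G_2$. The latter asks for an integer $l$ and a number $\rho_0<1$ such that
$$E\big[\{E(g(X_{l+1})\mid X_1)\}^2\big]\le \rho_0^2\,Eg^2(X_1)\tag{1.1}$$
for every bounded $g$ with $Eg(X_1)=0$.

Prakasa Rao (1977) found a rate of convergence under Doeblin's condition. Under $G_2$, with bandwidth $h$ of order $n^{-1/5}$, the main theorem of Basu and Sahoo (1998, Theorem 3.3) states the rate $n^{-1/5}$ at one fixed point. For the joint density of two consecutive observations they give $n^{-1/7}(\log n)^3$.

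Optimal rates for a single real-valued sum are now known in many settings; see Lezaud (2001), Ferré, Hervé and Ledoux (2012) and Jirak (2016). Less is known about the estimator as a function of $x$. For independent data, the theorem of Komlós, Major and Tusnády (1975) approximates the whole standardized curve by a Gaussian process with error $(nh)^{-1/2}\log n$. For dependent data the closest results known to us are the following.

- Neumann (1998) couples a weakly dependent sample with an independent one so that they differ by $O((n^{1/2}h+1)\log n)$ points in each interval of length $h$. On the standardized scale this is $n^{-1/10}\log n$ when $h=n^{-1/5}$.
- Dedecker, Merlevède and Rio (2014) approximate the unnormalized empirical process of an absolutely regular sequence, jointly in $n$. Their best error is $n^{1/3}$ times a power of $\log n$.
- Merlevède and Rio (2015) reach the error $\log n$ for geometrically ergodic chains, but for the partial sums of one bounded function.
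- De Bernardini, Gallesco and Popov (2018) bound, uniformly in $n$, the total variation distance between the unordered sample of a chain and an independent sample. Their bound is small when the chain is nearly independent.

In this paper we prove a Berry-Esséen theorem for the whole curve, under (A1)–(A4) below. At $h=n^{-1/5}$ the rate is $n^{-2/5}(\log n)^{9/2}$ simultaneously over a compact interval, and $n^{-2/5}$ at a single point. It rests on a Gaussian approximation of the empirical process, for each fixed $n$, whose error is a power of $\log n$ instead of a power of $n$. The main new step replaces the method of big and small blocks: we cut independent closed loops out of the path, and no observation is discarded.

Section 2 contains the assumptions. Section 3 treats the density, Section 4 the joint density and Section 5 the transition density. Section 4 also disproves a conjecture of Basu and Sahoo. Sharpness and limitations are discussed in Section 6. We write $A\ll B$ for $A\le CB$. Constants may depend on the chain, the kernel, the compact sets involved and the exponent $a$, but not on $n$. Bounds involving $n$ are asserted for large $n$.

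## 2. The Assumptions and the Estimator

Let $f$, $F$ and $\pi$ be the density, distribution function and law of $X_1$. Let $f(y|x)$ be the transition density, $P$ the transition operator on $L^2(\pi)$, and $\Pi g=\pi(g)$. The estimator is
$$\hat f_n(x)=(nh)^{-1}\sum_{j=1}^nK((x-X_j)/h).$$
The following are assumed throughout.

**(A1)** $\{X_i\}$ is a stationary Markov sequence satisfying $G_2$.

**(A2)** $f$ is positive, bounded and continuous on $\mathbb R$, and $f(y|x)$ is jointly continuous.

**(A3)** $K$ is a right-continuous probability density of bounded variation.

**(A4)** $h\to0$ and $nh\to\infty$.

Iteration of (1.1) gives $C_0$ and $\rho\in(0,1)$ with
$$\|P^k-\Pi\|\le C_0\rho^k,\qquad k\ge0.\tag{2.1}$$
By the Markov property, $C_0\rho^k$ also bounds the correlation between any function of the past up to time $i$ and any function of the future from time $i+k$. By (A3), $K$ is bounded and vanishes at $\pm\infty$, and
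$$K((x-X)/h)=\int 1\{X\le x-hv\}\,dK(v).\tag{2.2}$$

For two processes $U,U'$ on a set $J$ we use the distance
$$\Delta_J(U,U')=\sup_{b_1,b_2}\big|\Pr(b_1\le U\le b_2\text{ on }J)-\Pr(b_1\le U'\le b_2\text{ on }J)\big|,$$
where $b_1,b_2$ range over Borel functions with values in $[-\infty,\infty]$. Probability spaces are taken complete. We write $\Delta_J(U)$ when $U'$ is a continuous centred Gaussian process with the covariance of $U$. Standardizing $U$ does not change $\Delta_J(U)$. For centred $U$, this distance dominates the Kolmogorov distance to normality at each point of $J$.

**LEMMA 2.1.** *Uniformly for $x$ in a compact set,*
$$\operatorname{Var}(nh\hat f_n(x))=nh\Big\{f(x)\int K^2+o(1)\Big\}.$$

PROOF. Let $x_n\to x$ and $g_n=K((x_n-\cdot)/h)$. Then $\pi(g_n)=O(h)$ and $\pi(g_n^2)\sim hf(x)\int K^2$. For fixed $k\ge1$,
$$P^kg_n(z_n)\to0\quad\text{whenever } z_n\to x.\tag{2.3}$$
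Indeed, $P^k(z_n,\cdot)\to P^k(x,\cdot)$ in total variation by Scheffé's lemma, the limit has no atom, and $g_n\to0$ boundedly off $\{x\}$. Hence
$$\pi(g_nP^kg_n)=h\int K(v)\,(fP^kg_n)(x_n-hv)\,dv=o(h).$$
The covariance at lag $k$ is thus $o(h)$, and by (2.1) it is $O(h\rho^k)$ uniformly in $k$. The sum of the absolute covariances is therefore $o(h)$. ∎

## 3. Rate of Gaussian Approximation for the Estimated Density

We first show how a coupling bounds $\Delta_J$. We then regroup the sample into independent blocks and couple their sum with a Gaussian process.

**LEMMA 3.1.** *Let $J$ be a compact subset of $\mathbb R$ or $\mathbb R^2$. Let $U$ be a measurable process on $J$, and $U'$ a continuous centred Gaussian process with variance at least $\sigma^2>0$. Suppose that, outside an event of probability $\varepsilon$, we have $\sup_J|U-U'|\le\omega$, and $|U'(z)-U'(z')|\le\omega$ whenever $|z-z'|\le n^{-6}$. Then*
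$$\Delta_J(U,U')\ll \omega\sigma^{-1}(\log n)^{1/2}+\varepsilon .$$

PROOF. We use the inequality of Nazarov (2003), in the form given by Chernozhukov, Chetverikov and Kato (2017, Theorem 1). If $Y$ is centred Gaussian in $\mathbb R^d$ with all variances at least $\sigma^2$, then for $y\in\mathbb R^d$ and $t>0$,
$$\Pr(Y_i\le y_i+t\ \forall i)-\Pr(Y_i\le y_i\ \forall i)\le t\sigma^{-1}(\sqrt{2\log d}+2).$$

Divide $J$ into $O(n^{12})$ sets $J_i$ of diameter at most $n^{-6}$, and choose $z_i\in J_i$. Put
$$B_\pm=\Big\{\sup_{J_i}b_1\mp2\omega\le U'(z_i)\le\inf_{J_i}b_2\pm2\omega\ \text{ for all } i\Big\}.$$
Outside the exceptional event, each of the two band events contains $B_-$ and is contained in $B_+$. Apply Nazarov's inequality to the variables $\pm U'(z_i)$ with $t=4\omega$. ∎

Fix a compact rectangle $R=R_1\times R_2$ of positive area on which $f(v|u)\ge\delta>0$. Write
$$f(v|u)=q_0(u,v)+q_1(u,v),\qquad q_1(u,v)=\delta\,1_{R_1}(u)1_{R_2}(v).$$
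Give each step $(X_j,X_{j+1})$ a label $\eta_j\in\{0,1\}$, so that the labelled path of length $N$ has density
$$f(x_1)\prod_{j=1}^{N-1}q_{\eta_j}(x_j,x_{j+1}).\tag{3.1}$$
A step with label 1 is called *marked*. This is the splitting of Nummelin (1978) and Athreya and Ney (1978).

**LEMMA 3.2.** *There is $\gamma\in(0,1)$ such that, for every finite set $T$ of times,*
$$\Pr\Big(\sum_{j\in T}\eta_j\le\gamma|T|\Big)\le e^{-\gamma|T|}.$$

PROOF. Let $\kappa=\Pr(\eta_1=1)>0$, and let $H$ be the operator with kernel $q_0+q_1/2$. It is positive and dominated by $P$, so $\|H\|\le1$. Also $\|\Pi H\Pi\|=1-\kappa/2$. By (2.1) there is $l$ with $\|P^lHP^l\|\le1-\kappa/4$.

Choose $s\ge|T|/(2l+1)$ elements of $T$ whose successive gaps $g_1,\dots,g_{s-1}$ are at least $2l+1$. Since $P1=1$ and $\pi P=\pi$,
$$E\,2^{-\sum_T\eta_j}\le\pi\big(HP^{g_1-1}H\cdots P^{g_{s-1}-1}H1\big)\le(1-\kappa/4)^s\le e^{-2\gamma|T|}$$
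for a suitable $\gamma$. Markov's inequality finishes the proof. ∎

The *record* of a path $x_1,\dots,x_N$ is the pair of counting measures
$$\Big(\sum_{j\le N}\delta_{x_j},\ \ \sum_{j<N}\delta_{(x_j,x_{j+1})}1\{(x_j,x_{j+1})\notin R\}\Big).$$
The record of a *loop* $y_1,\dots,y_m$ is defined in the same way, with the closing step $(y_m,y_1)$ included.

**THEOREM 3.1.** *There are positive constants $c,C,m_0$ with the following property. Let $m\ge m_0$ and $n=km+r$, where $m<r\le2m$. The path $X_1,\dots,X_n$ can be coupled with $k+1$ mutually independent blocks, namely a stationary path of length $r$ and $k$ loops of length $m$, so that its record equals the sum of their records with probability at least $1-Cke^{-cm}$. The loops have a common law, which does not depend on $k$ or $r$.*

PROOF. On labelled loops with at least one marked step, let $\Lambda$ be the measure with density
$$\prod_{j=1}^mq_{\zeta_j}(y_j,y_{j+1}),\qquad y_{m+1}=y_1.\tag{3.2}$$
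It is invariant under rotation of the indices. Since $f$ is bounded below on $R_2$, we have $q_1(y_m,y_1)\le Cf(y_1)$. Rotate a marked step to position $m$ and compare with (3.1). This shows that the total mass $Z$ of $\Lambda$ is at most $Cm$ and, by Lemma 3.2, that
$$\Lambda\Big(\sum_{j\le m}\zeta_j\le\gamma m\Big)\le Cm\Pr\Big(\sum_{j<m}\eta_j\le\gamma(m-1)\Big)\ll me^{-\gamma m}.\tag{3.3}$$

*Inserting one loop.* Let $Q_N$ be the law (3.1), with $N>m$. Let $B$ be the set of pairs (path, loop) for which $\eta_t=\zeta_t=1$ for some $t\le m$. Take the first such $t$ and form the path
$$x_1,\dots,x_t,\ \ y_{t+1},\dots,y_m,y_1,\dots,y_t,\ \ x_{t+1},\dots,x_N.\tag{3.4}$$
Mark its two new steps, and let all other steps keep their labels. Exchanging continuations at a first meeting is the device of Karlin and McGregor (1959).

The labels $\eta'$ of (3.4) satisfy $(\eta'_j,\eta'_{j+m})=(\eta_j,\zeta_j)$ for $j\le t$. So $t$ can be recovered as the first index with $\eta'_t=\eta'_{t+m}=1$. The construction is therefore a bijection from $B$ onto the set $B'$ of labelled paths of length $N+m$ having such an index $t\le m$.

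For fixed labels the map permutes coordinates. It preserves the density, because
$$q_1(x_t,x_{t+1})\,q_1(y_t,y_{t+1})=q_1(x_t,y_{t+1})\,q_1(y_t,x_{t+1}).$$
Hence it carries $Q_N\otimes\Lambda$ restricted to $B$ onto $Q_{N+m}$ restricted to $B'$. The two steps removed and the two steps created lie in $R$ almost surely. Thus the record of (3.4) is the sum of the records of the path and the loop.

*The exceptional sets.* Suppose a loop has more than $\gamma m$ marks. By Lemma 3.2, the path is unmarked at all those positions with probability at most $e^{-\gamma^2m}$. With (3.3) this gives
$$(Q_N\otimes\Lambda)(B^c)\ll me^{-\gamma^2m}.\tag{3.5}$$

Next choose $\theta\in(0,1/2)$ with $2^\theta\rho^{1-\theta}<1$. Put $w=\lfloor\theta m\rfloor$ and $T=\{j\le w:\eta'_j=1\}$. Outside $B'$ no step in $T+m$ is marked. Fix one of the $2^w$ possible values $T_0$ of $T$. By the Markov property and (2.1), the events $\{T=T_0\}$ and $\{\text{no mark in }T_0+m\}$ have covariance at most $C_0\rho^{m-w}$. Sum over $|T_0|>\gamma w$ and use Lemma 3.2 twice:
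$$Q_{N+m}(B'^c)\le e^{-\gamma w}+e^{-\gamma^2w}+C_02^w\rho^{m-w}\ll e^{-cm}.\tag{3.6}$$

*Conclusion.* For large $m$ we have $Z\ge Q_{N+m}(B')\ge1/2$. Give the loops the law $\Lambda/Z$. The bijection identifies the two laws conditioned on $B$ and on $B'$. By (3.5) and (3.6), the record of a path of length $N+m$ is within $Ce^{-cm}$, in total variation, of the sum of the records of a path of length $N$ and an independent loop.

Convolution does not increase this distance. Apply the bound for $N=n-m,n-2m,\dots,r$ and take a maximal coupling. ∎

The next lemma concerns independent vectors. Its proof follows the martingale embedding method of Eldan, Mikulincer and Zhai (2020). They compare the square roots of two matrices in Hilbert-Schmidt norm, whereas we need the operator norm. We use two known inequalities. For positive semidefinite matrices,
$$\|A^{1/2}-B^{1/2}\|\le\|A-B\|^{1/2}\tag{3.7}$$
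(Bhatia, 1997, Theorem X.1.1). For independent centred symmetric $d\times d$ matrices with $\|Y_i\|\le1$ and $\|\sum EY_i^2\|\le\sigma^2$,
$$\Pr\Big(\Big\|\sum Y_i\Big\|>z\Big)\le2d\exp\{-z^2/(2\sigma^2+2z/3)\}\tag{3.8}$$
(Tropp, 2012, Theorem 1.4).

**LEMMA 3.3.** *Let $a\ge1$, $k\le n$ and $d\le n^a$. Let $V_1,\dots,V_k$ be i.i.d. vectors in $\mathbb R^d$, with finitely many values and Euclidean norm at most $\beta$. Then $S=\sum(V_i-EV_i)$ can be coupled with a centred Gaussian vector $G$ of the same covariance so that, for every unit vector $e$,*
$$\Pr\big(|\langle e,S-G\rangle|>C\beta(\log n)^2\big)\le4n^{-a}.$$
*Here $C$ depends only on $a$.*

PROOF. *Embedding.* Let $w_0$, $\mu_0$ and $\Sigma_0$ be the probability function, mean and covariance of $V_1$. Let $\Gamma$ be the orthogonal projection on the range of $\Sigma_0$, and $\Sigma_0^+$ the pseudo-inverse. For a standard Brownian motion $W$ in $\mathbb R^d$ put
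$$\mu_t=\mu_0+\Gamma W_t,\qquad w_t(v)=w_0(v)\{1+\langle v-\mu_0,\Sigma_0^+(\mu_t-\mu_0)\rangle\}.$$
The weights $w_t$ have sum 1 and mean $\mu_t$. When one of the positive weights reaches zero, restart the construction from the current weights.

After finitely many stages a point mass is reached, at a time $\tau$. The weights are bounded martingales, so $\mu_\tau$ has the law of $V_1$. We may therefore write
$$V_1-EV_1=\int_0^\infty\Gamma_t\,dW_t,$$
where $\Gamma_t$ is an orthogonal projection, nonzero before $\tau$ and zero afterwards. Since $|\mu_t|\le\beta$, Itô's isometry gives
$$E[(\tau-t)^+\mid\mathcal F_t]\le E\Big[\int_t^\infty\operatorname{tr}\Gamma_s\,ds\,\Big|\,\mathcal F_t\Big]\le\beta^2.$$
Repeated use of Markov's inequality yields
$$\Pr(\tau>2j\beta^2)\le2^{-j},\qquad j=1,2,\dots\tag{3.9}$$

Take $k$ independent copies, and put $M_t=\sum_i\Gamma_t^{(i)}$ and $\bar M_t=EM_t$. The sum of the $k$ martingales has quadratic variation $\int M_t\,dt$. On an enlarged space there is thus a Brownian motion $W'$ with $S=\int_0^\infty M_t^{1/2}dW'_t$. Define
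$$G=\int_0^\infty\bar M_t^{1/2}dW'_t .$$
This vector is Gaussian and has the covariance of $S$.

*Comparison of the square roots.* Fix $t$ and omit it from the notation. Let $\lambda=b\log n\ge1$, with $b$ to be chosen, and put
$$A=(\bar M+\lambda^2\mathrm{Id})^{1/2},\qquad Y_i=\int_0^\infty e^{-sA}\Gamma^{(i)}e^{-sA}ds,\qquad Y=\sum_i(Y_i-EY_i).$$
Then $0\le Y_i\le\mathrm{Id}$ and $AY+YA=M-\bar M$. The $\Gamma^{(i)}$ are projections, so for a unit vector $v$ Minkowski's inequality gives
$$\Big(\sum_iE|Y_iv|^2\Big)^{1/2}\le\int_0^\infty e^{-s}\,|\bar M^{1/2}e^{-sA}v|\,ds .$$
The range $s\le1/n$ contributes at most 1, because $\|\bar M\|\le n$. By the Cauchy-Schwarz inequality the rest is at most
$$\Big(\int_{1/n}^\infty\frac{e^{-2s}}s\,ds\Big)^{1/2}\Big(\int_0^\infty s\,|Ae^{-sA}v|^2ds\Big)^{1/2}\le\tfrac12(1+\log n)^{1/2}.$$
Here the second integral equals $1/4$, as one sees by diagonalizing $A$. So (3.8) applies with $\sigma^2\ll\log n$. For $b$ large, depending only on $a$, it gives $\Pr(\|Y\|>\lambda)\le n^{-a-1}$.

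If $\|Y\|\le\lambda$, then $A+Y$ is positive semidefinite and
$$(A+Y)^2=M+\lambda^2\mathrm{Id}+Y^2.$$
By (3.7), $\|A+Y-M^{1/2}\|\le\sqrt2\lambda$ and $\|A-\bar M^{1/2}\|\le\lambda$. Hence $D_t=\|M_t^{1/2}-\bar M_t^{1/2}\|$ satisfies
$$\Pr(D_t>4\lambda)\le n^{-a-1}\quad\text{for every }t.\tag{3.10}$$

*Integration.* By (3.9) we can choose $t_0\ll\beta^2\log n$ with
$$k\Pr(\tau>t_0)\le n^{-a},\qquad \int_{t_0}^\infty\|\bar M_t\|\,dt\le k\int_{t_0}^\infty\Pr(\tau>t)\,dt\le\beta^2.$$
We always have $D_t^2\le n$. By (3.10) and Markov's inequality, $\int_0^{t_0}D_t^21\{D_t>4\lambda\}dt$ exceeds $t_0$ with probability at most $n^{-a}$. So, with probability at least $1-2n^{-a}$,
$$\int_0^\infty D_t^2\,dt\le v_0:=16\lambda^2t_0+t_0+\beta^2\ll\beta^2(\log n)^3.$$
The left side bounds the quadratic variation of the continuous martingale whose terminal value is $\langle e,S-G\rangle$. The exponential martingale inequality gives
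$$\Pr(|\langle e,S-G\rangle|>z)\le2e^{-z^2/(2v_0)}+2n^{-a}.$$
Take $z^2=2av_0\log n$. ∎

We now treat single observations ($p=1$) and consecutive pairs ($p=2$) together. For pairs we suppose that $X_{n+1}$ is also observed. Put
$$S_n(s)=\sum_{j=1}^n1\{X_j\le s\},\qquad S_n(s,t)=\sum_{j=1}^n1\{X_j\le s,\ X_{j+1}\le t,\ (X_j,X_{j+1})\notin R\}.$$

**THEOREM 3.2.** *Let $p\in\{1,2\}$ and $a\ge1$. For each $n$, the sample can be coupled with a continuous centred Gaussian process $G_n$ on $[-\infty,\infty]^p$, having the covariance of $S_n$, so that outside an event of probability $O(n^{-a})$,*
$$\sup_z|S_n(z)-ES_n(z)-G_n(z)|\ll(\log n)^{3+p}\tag{3.11}$$
*and, with $F$ applied to each coordinate,*
$$|G_n(z)-G_n(z')|\le n^2|F(z)-F(z')|^{1/3}\quad\text{for all }z,z'.\tag{3.12}$$

PROOF. Use the coordinates $u=F(z)\in[0,1]^p$. We have $\operatorname{Var}(S_n(u)-S_n(u'))\le2n^2|u-u'|$. By Kolmogorov's criterion, $G_n/n$ has a continuous version whose Hölder seminorm of order $1/3$ has each moment bounded uniformly in $n$. This gives (3.12).

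Let $L=\lceil6\log_2n\rceil$. A *box* is a product of $p$ intervals of the form $(i2^{-l},(i+1)2^{-l}]\subset(0,1]$, each with its own level $l\in\{0,\dots,L\}$. The *grid* consists of the points whose coordinates are multiples of $2^{-L}$. There are at most $n^{16}$ boxes and at most $n^{16}$ grid points. Each point lies in at most $(L+1)^p$ boxes. For $u$ in the grid, $(0,u]$ is a disjoint union of at most $(L+1)^p$ boxes.

Apply Theorem 3.1 to the $n+p-1$ observations, with $m\ll\log n$ so large that the coupling fails with probability at most $n^{-a-20}$. Let $S_n^*$ be the analogue of $S_n$ computed from the independent blocks.

Let $V_i$ list, for every box, the number of points ($p=1$) or recorded steps ($p=2$) of the $i$th loop in that box. Then $|V_i|\le m(L+1)^{p/2}$. At a grid point $u$ the loops contribute $\langle e_u,\sum V_i\rangle$ to $S_n^*(u)$, where $|e_u|\le(L+1)^{p/2}$. Use Lemma 3.3 with exponent $a+16$, and a union bound. With probability $1-O(n^{-a})$, the centred contribution of the loops is within
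$$Cm(L+1)^p(\log n)^2\ll(\log n)^{3+p}$$
of a Gaussian vector with the same covariance, at all grid points.

The remaining path contributes at most $2m$ at each grid point. An independent centred Gaussian vector with its covariance has maximum $O(m\sqrt{\log n})$ with probability $1-O(n^{-a})$. Adding this vector, we obtain a Gaussian approximation with the covariance matrix $\Sigma^*$ of $S_n^*$ on the grid.

Let $\Sigma$ be the corresponding matrix for $S_n$. Both processes take values in $[0,n]$, and they coincide except with probability $n^{-a-20}$. So their means differ by at most 1, and
$$\|\Sigma-\Sigma^*\|\le n^{16}\cdot3n^{-a-18}\le1.$$
Represent the two Gaussian vectors as $\Sigma^{1/2}\xi$ and $(\Sigma^*)^{1/2}\xi$, with the same standard normal vector $\xi$. By (3.7), each coordinate of their difference has variance at most 1. The maximum difference is thus $O(\sqrt{\log n})$ with the required probability.

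Join these couplings by regular conditional distributions, and extend the last Gaussian vector to the process $G_n$ in the same way. This proves (3.11) on the grid.

Any $u$ lies between neighbouring grid points $u^-\le u\le u^+$. We have $S_n(u^-)\le S_n(u)\le S_n(u^+)$, and $ES_n(u^+)-ES_n(u^-)\le2n2^{-L}\le1$. By (3.12), $G_n$ varies by $O(1)$ on the cell. Hence (3.11) holds everywhere. ∎

**THEOREM 3.3 (MAIN THEOREM).** *Assume (A1)–(A3).*

*(i) For every $a\ge1$ the sample can be coupled with a centred Gaussian process $Z_n(x,h)$, having the covariance of $nh\hat f_n(x)$ as a process in $(x,h)$, so that with probability $1-O(n^{-a})$,*
$$\sup_{x\in\mathbb R,\ h>0}\big|nh\{\hat f_n(x)-E\hat f_n(x)\}-Z_n(x,h)\big|\ll(\log n)^4 .$$

*(ii) If (A4) also holds, then for every compact interval $I$,*
$$\Delta_I(\hat f_n-E\hat f_n)\ll\frac{(\log n)^{9/2}}{\sqrt{nh}}.$$

*(iii) If (A4) also holds, then uniformly for $x\in I$, with $\Phi$ the standard normal distribution function,*
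$$\sup_t\Big|\Pr\Big(\frac{\hat f_n(x)-E\hat f_n(x)}{\{\operatorname{Var}\hat f_n(x)\}^{1/2}}\le t\Big)-\Phi(t)\Big|\ll\Big(\frac{1+h\log n}{nh}\Big)^{1/2}.$$

PROOF. (i) Take $p=1$ in Theorem 3.2 and put
$$Z_n(x,h)=\int G_n(x-hv)\,dK(v).$$
By (2.2), the same linear operation takes $S_n$ to $nh\hat f_n(x)$. So the covariances agree, and the error is at most the left side of (3.11) times the total variation of $K$.

(ii) Since $f$ is bounded, $F$ is Lipschitz. By (3.12), $Z_n(\cdot,h)$ varies by $O(1)$ over distances at most $n^{-6}$. By Lemma 2.1 its variance on $I$ is at least $cnh$. Apply Lemma 3.1 with $\omega\ll(\log n)^4$ and $\varepsilon\ll1/n$.

(iii) Let $g=K((x-\cdot)/h)$. Apply Theorem 3.1 with $m\ll\log n$ so large that $Cne^{-cm}\le n^{-5}$. Let $T_0$ be the sum of $g$ over the short path, and $T_1,\dots,T_k$ its sums over the loops.

For a centred stationary sequence with geometrically decreasing maximal correlations, the inequality of Shao (1995) gives
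$$E\Big|\sum_{j\le N}\xi_j\Big|^3\ll(NE\xi_1^2)^{3/2}+NE|\xi_1|^3.$$
So the sum of $g$ over a path of length at most $3m$ has third absolute central moment $\ll(mh)^{3/2}+mh$. This applies to $T_0$. By Theorem 3.1 with one loop, it also applies to $T_0+T_1$, up to a negligible term $O(m^3n^{-5})$. By independence and Jensen's inequality it then applies to $T_1$.

The sum $\sum_{i=0}^k T_i$ equals $nh\hat f_n(x)$ except with probability $n^{-5}$. Their means and variances differ by $O(n^{-3})$. Lemma 2.1 and the classical Berry-Esséen theorem now bound the distance by a constant times
$$\frac nm\cdot\frac{(mh)^{3/2}+mh}{(nh)^{3/2}}=\Big(\frac mn\Big)^{1/2}+(nh)^{-1/2}.\qquad∎$$

## 4. Rate of Gaussian Approximation for the Estimated Joint Density

In this section and the next, $K$ has compact support. We write $f(x,y)=f(x)f(y|x)$, and $J\subset\mathbb R^2$ is a compact set on which $f(x,y)>0$. It may meet the diagonal. Define
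$$\hat f_n(x,y)=(nh^2)^{-1}\sum_{j=1}^nK((x-X_j)/h)\,K((y-X_{j+1})/h).$$

Choose $R$ so that $R_1$ is at distance at least 1 from the projection of $J$ on the first axis. This is possible because $f(v|u)$ is continuous and, for every $u$, positive for some $v$. For small $h$ and $(x,y)\in J$, steps in $R$ then contribute nothing to $\hat f_n(x,y)$ or to $\hat f_n(x)$.

**THEOREM 4.1.** *Under (A1)–(A4) and the above conditions on $K$ and $J$,*
$$\Delta_J\big(\hat f_n(\cdot,\cdot)-E\hat f_n(\cdot,\cdot)\big)\ll\frac{(\log n)^{11/2}}{\sqrt{nh^2}}.$$

PROOF. We first show that, uniformly on $J$,
$$\operatorname{Var}(nh^2\hat f_n(x,y))=nh^2\Big\{f(x,y)\Big(\int K^2\Big)^2+o(1)\Big\}.\tag{4.1}$$
Let $(x_n,y_n)\to(x,y)$ in $J$, and let $\xi_j$ be the $j$th summand at $(x_n,y_n)$. Then $E\xi_1=O(h^2)$ and $E\xi_1^2\sim h^2f(x,y)(\int K^2)^2$. The covariance at lag $k$ is $O(h^2\rho^{k-1})$. With $g_n=K((y_n-\cdot)/h)$, relation (2.3) at the point $y$ gives, for fixed $k\ge1$,
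$$E\xi_1\xi_{1+k}\le\|K\|_\infty\,E[\xi_1\,P^kg_n(X_2)]=o(h^2).$$
This proves (4.1).

By (2.2) and the choice of $R$,
$$nh^2\hat f_n(x,y)=\iint S_n(x-hu,y-hv)\,dK(u)\,dK(v).$$
Let $Z_n^{(2)}(x,y)$ be the same integral of the process $G_n$ of Theorem 3.2, with $p=2$. It has the required covariance. With probability $1-O(1/n)$, it is within $O((\log n)^5)$ of $nh^2(\hat f_n-E\hat f_n)$ on $J$, and it varies by $O(1)$ over distances at most $n^{-6}$. Lemma 3.1 and (4.1) complete the proof. ∎

For centring at $f(x,y)$ itself, with $h=n^{-1/5}$, Basu and Sahoo (1998, Theorem 4.2) give the rate $n^{-1/10+\tau}$ for small $\tau>0$. They conjecture that it can be improved to $n^{-1/7}(\log n)^3$. The next result shows that it cannot.

**THEOREM 4.2.** *In addition to the assumptions of Theorem 4.1, let $K$ be symmetric, let $h=n^{-1/5}$, and let $f(\cdot,\cdot)$ be twice continuously differentiable near $(x,y)\in J$. Then*
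$$n^{1/10}\sup_t\Big|\Pr\Big(\frac{\hat f_n(x,y)-f(x,y)}{\{\operatorname{Var}\hat f_n(x,y)\}^{1/2}}\le t\Big)-\Phi(t)\Big|\longrightarrow\frac{|f_{xx}+f_{yy}|(x,y)\int u^2K(u)\,du}{2\sqrt{2\pi f(x,y)}\,\int K^2}.$$

PROOF. By Taylor's formula the bias is
$$\tfrac12h^2(f_{xx}+f_{yy})(x,y)\int u^2K(u)\,du+o(h^2).$$
Let $d_n$ be the bias divided by the standard deviation, which is given by (4.1). By Theorem 4.1, the distribution function in question is uniformly within $O(n^{-3/10}(\log n)^{11/2})$ of $\Phi(t-d_n)$. Finally,
$$\sup_t|\Phi(t-d_n)-\Phi(t)|=(2\pi)^{-1/2}|d_n|(1+o(1)).\qquad∎$$

The limit is positive, for example, for independent standard normal observations at $(x,y)=(0,0)$.

## 5. Rate of Gaussian Approximation for the Estimated Transition Density

Let $\hat f_n(y|x)=\hat f_n(x,y)/\hat f_n(x)$, with $0/0=0$. We centre it at
$$f_h(y|x)=E\hat f_n(x,y)/E\hat f_n(x).$$
The rescaled error and its linear part are
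$$T_n(x,y)=nh^2\,E\hat f_n(x)\,\{\hat f_n(y|x)-f_h(y|x)\},$$
$$U_n(x,y)=nh^2\{\hat f_n(x,y)-f_h(y|x)\hat f_n(x)\}.$$
Note that $EU_n=0$.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.1, let $U_n'$ be a continuous centred Gaussian process with the covariance of $U_n$. Then*
$$\Delta_J(T_n,U_n')\ll\frac{(\log n)^{11/2}}{\sqrt{nh^2}}.$$

PROOF. We may suppose that $nh^2\ge(\log n)^{11}$, since otherwise the bound is trivial.

On $J$, $E\hat f_n(x)$ is bounded away from zero and $f_h$ is bounded. The distribution functions of $X_1$ and $(X_1,X_2)$ are Lipschitz. By (2.2), $f_h$ is therefore Lipschitz on $J$ with constant $O(h^{-2})=O(n)$.

With $G_n$ and $Z_n^{(2)}$ as in Section 4, put
$$Z_n^{(1)}(x)=\int G_n(x-hu,\infty)\,dK(u),\qquad U_n'=Z_n^{(2)}-hf_hZ_n^{(1)}.$$
The process $U_n'$ has the covariance of $U_n$. By Lemma 2.1, $Z_n^{(1)}$ has variance $O(nh)$. By (4.1), $U_n'$ then has variance of exact order $nh^2$, uniformly on $J$.

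By Theorem 3.2, with probability $1-O(1/n)$,
$$\sup_J|U_n-U_n'|+\sup_J\big|nh\{\hat f_n(x)-E\hat f_n(x)\}-Z_n^{(1)}(x)\big|\ll(\log n)^5.$$
On the same event (3.12) gives $\sup|G_n|\ll n^2$. It also shows that $Z_n^{(1)}$ and $U_n'$ vary by $O(1)$ over distances at most $n^{-6}$. Gaussian tail bounds on an $n^{-6}$-net of $J$ now give, with probability $1-O(1/n)$,
$$\sup_J|U_n|\ll(nh^2\log n)^{1/2},\qquad\sup_J|\hat f_n(x)-E\hat f_n(x)|\ll\Big(\frac{\log n}{nh}\Big)^{1/2}.$$

On this event $\hat f_n(x)$ is bounded away from zero and $T_n=U_nE\hat f_n(x)/\hat f_n(x)$. Hence $\sup_J|T_n-U_n|\ll h^{1/2}\log n$, and so $\sup_J|T_n-U_n'|\ll(\log n)^5$. Apply Lemma 3.1. ∎

## 6. Concluding Remarks

The power of $nh$ in Theorem 3.3 cannot be improved, whatever the chain satisfying (A1) and (A2). Take $K=1_{[-1/2,1/2)}$. Then $nh\hat f_n(x)$ is integer-valued with variance $O(nh)$, so by Chebyshev's inequality it has an atom of mass at least $c(nh)^{-1/2}$. Its Kolmogorov distance from any continuous law is at least half that mass. Thus (ii) is optimal up to the logarithm, and (iii) is optimal when $h\log n$ is bounded. We do not claim that the powers of $\log n$ are the best ones.

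Compared with the conditions listed by Basu and Sahoo for their Theorem 3.3, we add that $f$ is bounded and $K$ has bounded variation. We drop the differentiability of $f$ and the continuity, symmetry and moment conditions on $K$. The proof of (iii) uses bounded variation only through the boundedness of $K$ and Lemma 2.1. It therefore applies to every bounded kernel density for which that variance formula holds.

The couplings are constructed separately for each $n$. The approximating processes have the true covariance of the estimator or of its linear part, just as the earlier pointwise theorem uses the true variance. The effect of estimating this covariance is not studied here.
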